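# A Short Analysis of the Kijima–Matsui Counting Scheme for $m\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kijima and Matsui proved that, in at least a $1/m$ fraction of the $m\times n$ contingency tables with given margins, a fixed row of largest sum holds at least $1/m$ of the last column sum. In this paper, we prove their theorem by one injection, which exchanges the prefixes of two sorted words. We also derive the error and bias bounds of their counting scheme, the latter with a smaller constant.

## 1 Introduction

Given row sums and column sums, a contingency table is a nonnegative integer matrix that realizes them. Counting these tables exactly is #P-complete [3], which motivates estimating their number from random samples. Dyer and Greenhill did so for two rows [2]. In 2003, Kijima and Matsui gave a scheme for any number of rows and, assuming an almost uniform sampler, bounded its error and bias [5].

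Both bounds rest on the main theorem of [5], which is Theorem 1 below. The original proof takes four lemmas. It establishes a unimodality property of two-rowed tables by induction, extends it to $m$ rows, and then compares regions of possible last columns by reflections in hyperplanes.

A shorter deduction is possible from the fact, recorded by Barvinok [1, (2.4)], that the number of tables does not decrease when the margins become more balanced in the dominance order. However, that fact contains the difficulty. Its proof in [1] uses the Robinson–Schensted–Knuth expansion in Kostka numbers and the monotonicity of those numbers.

Our proof never compares tables with different margins. We write two rows of a table as sorted words and exchange prefixes of equal length. The argument needs no induction, no unimodality and no cited result.

The underlying device is classical. Cutting two objects at a canonical place and exchanging the pieces is the path switching of Lindström [7] and of Gessel and Viennot [4]. The closest version we know is the cell transfer of Lam and Pylyavskyy [6], specialized to a chain. Our contribution is to observe that one such exchange, keeping both lengths fixed, proves Theorem 1 directly.

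Section 2 recalls the scheme, and Section 3 proves the main theorem. Section 4 deduces the bounds on error and bias, and Section 5 contains closing remarks.

## 2 The counting algorithm

Let $m,n\ge2$, and let $\boldsymbol r=(r_1,\dots,r_m)$ and $\boldsymbol s=(s_1,\dots,s_n)$ be nonnegative integer vectors with the same sum. We allow zeros because they can arise during the algorithm. Let $\Sigma_{\boldsymbol r,\boldsymbol s}$ be the set of nonnegative integer matrices with row sums $\boldsymbol r$ and column sums $\boldsymbol s$. This set is nonempty. Put

$$
t=\lceil s_n/m\rceil,\qquad \Omega_i=\{X\in\Sigma_{\boldsymbol r,\boldsymbol s}\mid X_{in}\ge t\}\quad(i=1,\dots,m).
$$

The scheme of [5] repeats the following step until the size is $2\times2$. In the $i$th step, all symbols refer to the current instance.

1. Transpose if there are more rows than columns. Choose $k$ with $r_k$ largest, breaking ties by a fixed rule.
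2. Draw $M$ tables from $\Sigma_{\boldsymbol r,\boldsymbol s}$. If $U_i$ of them lie in $\Omega_k$, put $Z_i=(U_i+1)/(M+1)$.
3. Subtract $t$ from $r_k$ and from $s_n$. Delete the last column if its sum is now zero.

The sequence of instances, and hence the number $R$ of steps, does not depend on the samples. The final instance has $\sigma=\min\{r_1,r_2,s_1,s_2\}+1$ tables, and the output is

$$
Z=\sigma\prod_{i=1}^R Z_i^{-1}.
$$

Let $A$ be the number of tables of the input instance, and let $\rho_i$ be the ratio $|\Omega_k|/|\Sigma_{\boldsymbol r,\boldsymbol s}|$ at step $i$. We have $r_k\ge t$, and subtracting $t$ from cell $(k,n)$ is a bijection from $\Omega_k$ onto the tables of the next instance. Thus $\sigma=A\rho_1\cdots\rho_R$, and

$$
\frac ZA=\prod_{i=1}^R\frac{\rho_i}{Z_i}. \tag{1}
$$

## 3 A property of the number of tables

Sampling estimates a ratio efficiently only if the ratio is not too small. The main theorem guarantees this.

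**Theorem 1** ([5, Theorem 1]). *If $r_k=\max\{r_1,\dots,r_m\}$, then $|\Omega_k|\ge|\Sigma_{\boldsymbol r,\boldsymbol s}|/m$.*

We first compare two rows.

**Lemma 2.** *If $r_k\ge r_l$, then $|\Omega_k|\ge|\Omega_l|$.*

**Proof:** We may assume $k\ne l$ and $t\ge1$, since otherwise the two sets coincide. Write row $i$ of a table $X$ as the nonincreasing word with $X_{ij}$ copies of each letter $j\in\{1,\dots,n\}$. A table is then the same thing as a list of nonincreasing words of lengths $r_1,\dots,r_m$ that together use each letter $j$ exactly $s_j$ times. It lies in $\Omega_i$ exactly when its $i$th word begins with $t$ copies of $n$.

Take $X\in\Omega_l$, and let $a$ and $b$ be its $k$th and $l$th words, with the convention $a_{r_k+1}=0$. Let $p$ be the largest index in $\{1,\dots,r_l\}$ such that

$$
b_p\ge a_{p+1}. \tag{2}
$$

Since $b_t=n$, this index exists and $p\ge t$. Since $p\le r_l\le r_k$, we can exchange the first $p$ letters of the two words:

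$$
a'=b_1\cdots b_p\,a_{p+1}\cdots a_{r_k},\qquad
b'=a_1\cdots a_p\,b_{p+1}\cdots b_{r_l}.
$$

The word $a'$ is nonincreasing by (2). So is $b'$, because either $p=r_l$ or the maximality of $p$ gives $b_{p+1}<a_{p+2}\le a_p$. The lengths and the total letter counts are unchanged, and $a'$ begins with $t$ copies of $n$. Replacing $a,b$ by $a',b'$ therefore gives a table $X'\in\Omega_k$.

For the pair $a',b'$, the largest index satisfying (2) is again $p$, since $b'_p=a_p\ge a_{p+1}=a'_{p+1}$ and no letter after position $p$ has changed. Hence $X'$ determines $p$, and exchanging the prefixes back recovers $X$. So $X\mapsto X'$ is injective. $\square$

**Proof of Theorem 1:** In every table, some entry of the last column is at least $\lceil s_n/m\rceil$. Thus $\Omega_1,\dots,\Omega_m$ cover $\Sigma_{\boldsymbol r,\boldsymbol s}$, and Lemma 2 gives

$$
|\Sigma_{\boldsymbol r,\boldsymbol s}|\le\sum_{l=1}^m|\Omega_l|\le m|\Omega_k|.\qquad\square
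$$

Here is an example of the injection, with $k=1$, $l=2$ and $p=3$:

$$
\begin{pmatrix}0&3&2&0\\1&0&1&2\end{pmatrix}
\ \leftrightarrow\
\begin{array}{l}332\,|\,22\\443\,|\,1\end{array}
\quad\longmapsto\quad
\begin{array}{l}443\,|\,22\\332\,|\,1\end{array}
\ \leftrightarrow\
\begin{pmatrix}0&2&1&2\\1&1&2&0\end{pmatrix}.
$$

## 4 Bounding the error and the bias

For completeness, we derive the other two theorems of [5] under their original hypotheses. The method is that of [2, 5], with the estimates arranged to serve both theorems.

Let $0<\varepsilon,\delta<1$, and let $m$ be the number of rows of the input. Assume $R\ge1$, as otherwise $Z=A$. Suppose that all samples are independent, and that those of step $i$ follow a distribution $\nu_i$ within total variation distance $\varepsilon/(6mR)$ of uniform. Suppose also that

$$
M\ge108\,mR^2\varepsilon^{-2}\ln(2R/\delta).
$$

Put $\eta=\varepsilon/(6R)<1/6$ and $L=\ln(2R/\delta)>2/3$, so that $M\ge3mL/\eta^2$. The variable $U_i$ is binomial with parameters $M$ and $\hat\rho_i=\nu_i(\Omega_k)$. No sampled instance has more than $m$ rows, so Theorem 1 gives $\rho_i\ge1/m$. Consequently

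$$
|\hat\rho_i-\rho_i|\le\frac\eta m\le\eta\rho_i,
\qquad
M\hat\rho_i\ge\frac{5M}{6m}\ge\frac{5L}{2\eta^2}. \tag{3}
$$

We also use the following consequence of Bernoulli's inequality, valid for $0\le x<1/R$:

$$
y_1,\dots,y_R\in\Big[1-x,\ \frac1{1-x}\Big]
\quad\Longrightarrow\quad
\prod_{i=1}^R y_i\in\Big[1-Rx,\ \frac1{1-Rx}\Big]. \tag{4}
$$

**Theorem 3** ([5, Theorem 6]). *With probability at least $1-\delta$, we have $(1-\varepsilon)A\le Z\le(1+\varepsilon)A$.*

**Proof:** The Chernoff bound [8, Corollary 4.6] states that a binomial variable $U$ with mean $\mu$ satisfies $\Pr[|U-\mu|\ge\lambda\mu]\le2e^{-\lambda^2\mu/3}$ for $0<\lambda<1$. Taking $\lambda=3\eta/2$ and using (3), we get

$$
\Pr\Big[\,|U_i/M-\hat\rho_i|\ge\tfrac32\eta\hat\rho_i\Big]\le2e^{-15L/8}\le\delta/R.
$$

With probability at least $1-\delta$, none of these $R$ events occurs. Assume this is the case. Since $|Z_i-U_i/M|\le1/M\le\eta^2/(2m)\le\eta\rho_i/12$ and $\hat\rho_i\le\frac76\rho_i$, the triangle inequality gives

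$$
|Z_i-\rho_i|\le\Big(\frac1{12}+\frac32\cdot\frac76+1\Big)\eta\rho_i\le3\eta\rho_i .
$$

Hence $1-3\eta\le\rho_i/Z_i\le1/(1-3\eta)$ for every $i$. By (1) and (4),

$$
1-\frac\varepsilon2\le\frac ZA\le\frac1{1-\varepsilon/2}\le1+\varepsilon.\qquad\square
$$

The next theorem implies [5, Theorem 7], where the bound is $\varepsilon/4+e^{-90R^3\varepsilon^{-2}\ln(2R/\delta)}$.

**Theorem 4.** *The relative bias $|\mathrm E[Z]-A|/A$ is at most $\varepsilon/5$.*

**Proof:** As in [5], the identity $\frac{M+1}{u+1}\binom Mu=\binom{M+1}{u+1}$ gives

$$
\mathrm E\Big[\frac{\rho_i}{Z_i}\Big]
=\rho_i\sum_{u=0}^M\binom{M+1}{u+1}\hat\rho_i^{\,u}(1-\hat\rho_i)^{M-u}
=\frac{\rho_i}{\hat\rho_i}\Big(1-(1-\hat\rho_i)^{M+1}\Big). \tag{5}
$$

By (3), we have $(1-\hat\rho_i)^{M+1}\le e^{-M\hat\rho_i}\le1/(M\hat\rho_i)\le\eta^2$, and therefore

$$
1-\eta=\frac{1-\eta^2}{1+\eta}\le\mathrm E\Big[\frac{\rho_i}{Z_i}\Big]\le\frac1{1-\eta}.
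$$

The factors in (1) are independent, so (4) yields

$$
1-\frac\varepsilon6\le\frac{\mathrm E[Z]}A\le\frac1{1-\varepsilon/6}\le1+\frac\varepsilon5.\qquad\square
$$

If the sampler is exactly uniform, then $\hat\rho_i=\rho_i$. In that case (5) bounds the relative bias by $\sum_i(1-\rho_i)^{M+1}\le Re^{-M/m}$.

## 5 Conclusion and future work

One prefix exchange proves the main theorem of Kijima and Matsui for all margins, and their error and bias bounds follow. The constant $1/m$ is best possible, as it is attained when $s_n=1$ and all row sums are equal.

The proof of Lemma 2 works for every integer threshold $t\geq 1$. It therefore shows that, in a uniformly random table, $X_{kn}$ stochastically dominates $X_{ln}$ whenever $r_k\ge r_l$.

As in [5], the sampler is a hypothesis of Section 4. A recent preprint [9] announces an exact sampler with expected polynomial running time for arbitrary margins, but none of our proofs depends on it.

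Theorem 1 fails if arbitrary upper bounds are imposed on the cells, since a zero bound on cell $(k,n)$ can make $\Omega_k$ empty. It would be interesting to determine the patterns of bounds for which it remains true.
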